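# ONE INEQUALITY BETWEEN MEASURES GIVES THE ASSIGNMENT LIMITS OF RECURSIVE FITTED EVALUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Members of a recursively fitted ensemble can exchange regression targets between updates. A recent theorem identifies the limiting distribution, mean, and variance of such an ensemble as its size grows, assuming only Borel update maps and a second moment under the limit law. We give a simpler proof under the same hypotheses. An induction over single updates shows that, in an ensemble of size $M$, the joint law of any $k$ distinct members is at most the product of their limit laws plus $1/M$ times a fixed finite measure. The case $k=2$ handles bounded observables, and the case $k=1$ removes boundedness. The proof needs no ancestry graph, adaptive exploration of permutations, or separate analysis of members whose histories collide.

## 1 INTRODUCTION

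Recursive fitted evaluation estimates a policy's value through a sequence of regressions, each of which takes its targets from the preceding fit. In an ensemble, a member may fit its own targets or targets supplied by other members. Anonymous (2027) shows that this choice affects ensemble spread. The main result of that paper, its Theorem 3.1, identifies the large-ensemble limit under three assignment rules.

Two features make the theorem delicate. The update maps are merely measurable, so weak convergence cannot be passed through an update by continuity. Moments are assumed only under the limit law, so a member of a finite ensemble may have infinite expectation. The original proof meets the first difficulty by tracing ancestries back to time zero and bounding the probability that they collide. It meets the second with a further argument about the members whose ancestries do collide.

We show that one inequality resolves both difficulties. The inequality bounds the error by a *measure* that does not depend on ensemble size. Such a bound survives any measurable map, and it controls tails as well as total mass. Stating it for lists of members that may contain repetitions lets the induction close after a single update.

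This note makes three contributions:

1. We prove the inequality using only the fact that a uniform label equals an independent label with probability $1/M$ (Appendix A.1).
2. We deduce the full theorem, including convergence of the mean and variance, by inserting two test functions (Appendix A.2).
3. We recover the original finite-ensemble error bounds, slightly sharpened, from the same induction (Appendix A.3). The theorem does not depend on this step.

## 2 Related Work

**Ancestry arguments.** To our knowledge, the only earlier proof of the theorem is in Appendix A.2 of Anonymous (2027). It resembles the interaction-graph method, with which Graham & Méléard (1997) prove propagation of chaos in total variation for Boltzmann models without regularity assumptions. Mach et al. (2020, Theorem 5) obtain a mean-field limit for measurable local maps on Polish spaces, applied at Poisson times. We take two observations from the original proof: coincidences among labels have probability $O(1/M)$, and they produce only finitely many laws. We need the first only within one update and the second only at time zero.

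**Laws of particle blocks.** Following all finite marginals together goes back to Kac (1956), and passing from two-particle marginals to empirical laws is standard (Sznitman, 1991, Proposition 2.2). The closest antecedent of our inequality is the work of Del Moral et al. (2006) on Feynman–Kac particle systems. They use lists with repeated labels, encode repetitions by maps of $\{1,\dots,k\}$ into itself, and expand block laws in inverse powers of the population size. Our inequality is a one-sided, first-order analogue for reassignment. Since it asks only for an upper bound, no coefficients have to be identified.

**Unbounded observables.** Olvera-Cravioto (2017) proves Wasserstein convergence for the population dynamics algorithm, in which donors are sampled with replacement. For the present theorem we use the older device of truncating at the sample size, familiar from the classical weak law of large numbers (Feller, 1971, Chapter VII).

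## 3 Assignment and Domination in Recursive Fitting

We recall the model of Anonymous (2027), illustrate the obstacle to convergence of moments, and state the theorem and the inequality behind it. Throughout, $[M]=\{1,\dots,M\}$, $\mu f=\int f\,d\mu$, and $x\wedge y=\min\{x,y\}$. The image of $\mu$ under a map $H$ is $H_\#\mu$. An inequality between measures is required to hold on every Borel set.

### 3.1 Members and assignment rules

Fix a depth $T$. At update $t$, member $b\in[M]$ has a retained state $R_t^{(b)}=(S_t^{(b)},\xi^{(b)})$, consisting of an evolving fitting state and permanent information such as a bootstrap resample. It supplies a row $X_t^{(b)}\in\mathbb R^{d_t}$, receives a row $Y_t^{(b)}$, and updates with private noise $\eta_t^{(b)}$:

$$X_t^{(b)}=h_t(S_t^{(b)}),\qquad S_{t+1}^{(b)}=F_t\big(S_t^{(b)},Y_t^{(b)},\xi^{(b)},\eta_t^{(b)}\big).\tag{1}$$

An assignment rule forms the received row using $r_t$ permutations $\sigma_{t,1},\dots,\sigma_{t,r_t}$ of $[M]$.

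| Rule | $r_t$ | Received row |
|---|---|---|
| Own-row | $0$ | $Y_t^{(b)}=X_t^{(b)}$ |
| Whole-row | $1$ | $Y_t^{(b)}=X_t^{(\sigma_{t,1}(b))}$ |
| Coordinatewise | $d_t$ | $(Y_t^{(b)})_j=(X_t^{(\sigma_{t,j}(b))})_j$ |

We write $Z_t^{(b)}=(R_t^{(b)},X_t^{(b)})$ and let $\sigma_{t,0}$ be the identity.

### 3.2 Rare coincidences can make expectations infinite

Consider one whole-row update with $S_0^{(b)}$ independent and uniform on $(0,1)$. Let $h_0$ and $h_1$ be identity maps, and let $F_0(s,y)=\mathbf 1\{y=s\}/s$. A row from another member almost surely gives output zero. A member receives its own row with probability $1/M$, so

$$\mathrm{Law}(X_1^{(b)})=\Big(1-\frac1M\Big)\delta_0+\frac1M\,\mathrm{Law}(1/U),\qquad U\sim\mathrm{Unif}(0,1).\tag{2}$$

The limit law is $\delta_0$, yet the ensemble mean has infinite expectation for every $M$. Convergence of the mean therefore cannot be proved in $L^1$.

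A total-variation bound is also insufficient. If the exceptional output $1/s$ were replaced by $M$, each member's law would remain within $1/M$ of $\delta_0$. The ensemble mean would then equal the number of fixed points of the permutation, which does not tend to zero in probability. The useful feature of Equation 2 is that the measure multiplying $1/M$ stays fixed as $M$ grows.

### 3.3 The population limit

For a law $\mu$ of $(R,X)$, with marginals indicated by superscripts, put

$$\mathcal A_{\rm own}(\mu)=\mu,\qquad \mathcal A_{\rm whole}(\mu)=\mu^R\otimes\mu^X,\qquad \mathcal A_{\rm coord}(\mu)=\mu^R\otimes\bigotimes_j\mu^{X_j}.$$

Let $\mathcal K_t$ be the kernel from $(R_t,Y_t)$ to $Z_{t+1}$ defined by Equation 1. For a fixed rule $c$, the population laws are

$$\mu_0=\mathrm{Law}(Z_0^{(1)}),\qquad \mu_{t+1}=\mathcal A_c(\mu_t)\,\mathcal K_t.\tag{3}$$

A *readout* is a real-valued Borel function $\Psi$ of $Z_T$. Define

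$$\hat\mu_M=\frac1M\sum_{b=1}^M\delta_{Z_T^{(b)}},\qquad \hat\nu_M=\Psi_\#\hat\mu_M,\qquad \nu_T=\Psi_\#\mu_T.$$

**Theorem 3.1** (Assignment limits; Anonymous, 2027)**.** *Work conditionally on any shared exogenous randomness. Let the state and noise spaces be Polish and the maps $h_t,F_t$ Borel. Suppose that the initial pairs $(S_0^{(b)},\xi^{(b)})$, the noises $\eta_t^{(b)}$, and the permutations $\sigma_{t,j}$, $j\ge1$, are mutually independent. Suppose also that the permutations are uniform and that the laws of the initial pair and of each $\eta_t$ are common to all members. Keep these laws, the maps, the row dimensions, and $T$ fixed as $M\to\infty$.*

*Under each of the three rules, $\hat\mu_M\to\mu_T$ and $\hat\nu_M\to\nu_T$ weakly in probability. Moreover, $\hat\mu_Mg\to\mu_Tg$ in probability for every real-valued Borel $g$ with $\mu_T|g|<\infty$. In particular, when $\mu_T(\Psi^2)<\infty$, the mean and variance of $\hat\nu_M$ tend in probability to those of $\nu_T$.*

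Appendices A.1 and A.2 contain the complete proof.

### 3.4 A fixed measure dominates the error

For a list $\mathbf b=(b_1,\dots,b_k)\in[M]^k$, write $Z_T^{\mathbf b}=(Z_T^{(b_1)},\dots,Z_T^{(b_k)})$, and use the same notation for other arrays. Set $\chi(\mathbf b)=1$ if some label is repeated and $\chi(\mathbf b)=0$ otherwise. Proposition A.1 supplies finite measures $\rho_k$, depending on neither $M$ nor $\mathbf b$, such that

$$\boxed{\ \mathrm{Law}(Z_T^{\mathbf b})\le\mu_T^{\otimes k}+\Big(\chi(\mathbf b)+\frac1M\Big)\rho_k.\ }\tag{4}$$

This extends the behavior in Equation 2 to every model and depth. The reason is that a list of members after an update is a fixed function of a longer list before it, namely those members together with their donors. Adding donors raises the probability of a repetition by $O(1/M)$, and applying a function preserves inequalities between measures.

## 4 Discussion and Limitations

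**What the argument removes.** The table matches the steps of the original proof with their replacements. The proofs share the routine steps of expanding a square, clipping an observable, and using countably many tests for weak convergence.

| Original proof | Present proof |
|---|---|
| Unfold a depth-$T$ ancestry forest and group repeated appearances into label blocks | List the donors at one update |
| Reveal permutation values sequentially and bound conditional collision probabilities | Take a union bound over pairs |
| Identify the conditional law on every collision-free graph | Apply one map to a product measure |
| Classify full ancestry patterns, count members with collisions, and prove that their largest readout is tight | Insert $1\wedge(w/M)$ into Equation 4 |

**Limitations.** The limit theorem itself belongs to Anonymous (2027), and our proof inherits its scope. The dataset and depth are fixed, and the constants grow rapidly with depth. We obtain no rate for unbounded readouts and no conclusion about the coverage of bootstrap intervals.

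## 5 Conclusion

One update preserves the property that distinct members have a product law up to $1/M$ times a fixed finite measure, provided lists with repetitions are carried along. This property yields both the limiting distribution and the limiting spread under all three assignment rules, without continuity or finite-ensemble moment assumptions.

## A Domination, Assignment Limits, and Proofs

Fix a rule and assume the hypotheses of Theorem 3.1.

### A.1 One update preserves domination

Let each member carry its unused noise. For $0\le t\le T$, set

$$W_t^{(b)}=\big(Z_t^{(b)},\eta_t^{(b)},\dots,\eta_{T-1}^{(b)}\big),\qquad \lambda_t=\mu_t\otimes\mathrm{Law}(\eta_t)\otimes\dots\otimes\mathrm{Law}(\eta_{T-1}).$$

The $W_0^{(b)}$ are i.i.d. with law $\lambda_0$, while $W_T^{(b)}=Z_T^{(b)}$ and $\lambda_T=\mu_T$. Equation 1 and the assignment rule define a Borel map $G_t$, the same for all $M$, with

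$$W_{t+1}^{(b)}=G_t\big(W_t^{(\sigma_{t,0}(b))},\dots,W_t^{(\sigma_{t,r_t}(b))}\big),\qquad (G_t)_\#\lambda_t^{\otimes(1+r_t)}=\lambda_{t+1}.\tag{5}$$

The second identity restates Equation 3. When the arguments of $G_t$ are independent with law $\lambda_t$, the recipient's retained state and received row have law $\mathcal A_c(\mu_t)$ and are independent of its noises. The update uses $\eta_t$ and leaves the later noises untouched.

**Proposition A.1** (Domination)**.** *For each $0\le t\le T$ and $k\ge1$, there is a finite measure $\rho_{t,k}$ such that, for all $M\ge1$ and $\mathbf b\in[M]^k$,*

$$\mathrm{Law}(W_t^{\mathbf b})\le\lambda_t^{\otimes k}+\Big(\chi(\mathbf b)+\frac1M\Big)\rho_{t,k}.$$

*In particular, Equation 4 holds with $\rho_k=\rho_{T,k}$.*

*Proof.* We use induction on $t$, for all $k$ together.

*Initial ensemble.* Take $V_1,\dots,V_k$ i.i.d. with law $\lambda_0$, and put

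$$\rho_{0,k}=\sum_{\mathbf a\in[k]^k}\mathrm{Law}(V_{a_1},\dots,V_{a_k}).$$

The law of $W_0^{\mathbf b}$ is $\lambda_0^{\otimes k}$ if $\chi(\mathbf b)=0$, and is one of these summands otherwise.

*One update.* Let $n=k(1+r_t)$, and list the members of $\mathbf b$ with their donors:

$$\mathbf B=\big(\sigma_{t,j}(b_i)\big)_{1\le i\le k,\ 0\le j\le r_t}\in[M]^n.$$

Let $H$ apply $G_t$ to each of the $k$ groups of $1+r_t$ entries. By Equation 5, $W_{t+1}^{\mathbf b}=H(W_t^{\mathbf B})$ and $H_\#\lambda_t^{\otimes n}=\lambda_{t+1}^{\otimes k}$.

Suppose $\chi(\mathbf b)=0$. Two entries of $\mathbf B$ with the same $j$ are then distinct. Two entries with different $j$ agree with probability $1/M$, since they are independent and at least one is uniform. A union bound therefore gives

$$\mathbb E\chi(\mathbf B)\le\chi(\mathbf b)+n^2/M,\tag{6}$$

which also holds trivially when $\chi(\mathbf b)=1$.

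The list $\mathbf B$ depends only on the permutations at update $t$, so it is independent of the array $(W_t^{(a)})_{a\in[M]}$. Conditioning on $\mathbf B$ and applying the induction hypothesis gives

$$\mathrm{Law}(W_t^{\mathbf B})\le\lambda_t^{\otimes n}+\Big(\mathbb E\chi(\mathbf B)+\frac1M\Big)\rho_{t,n}\le\lambda_t^{\otimes n}+\Big(\chi(\mathbf b)+\frac1M\Big)(n^2+1)\rho_{t,n}.$$

Apply $H_\#$ and take $\rho_{t+1,k}=(n^2+1)H_\#\rho_{t,n}$. □

### A.2 Two test functions give the limits

*Proof of Theorem 3.1.* Write $\mu=\mu_T$ and $Z^{(b)}=Z_T^{(b)}$, and let $C$ be the total mass of $\rho_2$.

*Bounded observables.* Let $f$ be Borel with values in $[0,1]$, and put $u=f-\mu f$. The function $1+u(z)u(z')$ takes values in $[0,2]$ and has integral $1$ under $\mu^{\otimes2}$. Inserting it into Equation 4 with $k=2$ gives

$$\mathbb E\big[u(Z^{(a)})u(Z^{(b)})\big]\le2C\big(\mathbf 1\{a=b\}+1/M\big).$$

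Averaging over $a,b\in[M]$ yields

$$\mathbb E(\hat\mu_Mf-\mu f)^2\le4C/M.\tag{7}$$

After shifting and rescaling, $\mathbb E|\hat\mu_Mf-\mu f|\to0$ for every bounded Borel $f$.

*Integrable observables.* Let $w\ge0$ be Borel and finite-valued. Subadditivity of $x\mapsto1\wedge x$, followed by Equation 4 with $k=1$, gives

$$\mathbb E[1\wedge\hat\mu_Mw]\le\sum_{b=1}^M\mathbb E\Big[1\wedge\frac{w(Z^{(b)})}M\Big]\le\mu w+\rho_1\Big(1\wedge\frac wM\Big).\tag{8}$$

The last term tends to zero by dominated convergence, since $\rho_1$ is a fixed finite measure.

Given a real-valued Borel $g$ with $\mu|g|<\infty$, let $g_L$ be $g$ clipped to $[-L,L]$, and take $w=|g-g_L|$. Then

$$1\wedge|\hat\mu_Mg-\mu g|\le|\hat\mu_Mg_L-\mu g_L|+(1\wedge\hat\mu_Mw)+\mu w.$$

By Equations 7 and 8,

$$\limsup_{M\to\infty}\mathbb E\big[1\wedge|\hat\mu_Mg-\mu g|\big]\le2\mu|g-g_L|.$$

Letting $L\to\infty$ proves $\hat\mu_Mg\to\mu g$ in probability. When $\mu(\Psi^2)<\infty$, the choices $g=\Psi$ and $g=\Psi^2$ give convergence of the mean $\hat\mu_M\Psi$ and the variance $\hat\mu_M(\Psi^2)-(\hat\mu_M\Psi)^2$.

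*Weak convergence.* Every Polish space admits continuous functions $f_1,f_2,\dots$ with values in $[0,1]$ such that $d(P,Q)=\sum_j2^{-j}|Pf_j-Qf_j|$ metrizes weak convergence of probability measures (Parthasarathy, 1967, Chapter II, Section 6). Equation 7 gives $\mathbb E\,d(\hat\mu_M,\mu)\le2\sqrt{C/M}\to0$. Choosing such functions on $\mathbb R$ and applying Equation 7 to $f_j\circ\Psi$ gives the same bound for $\mathbb E\,d(\hat\nu_M,\nu_T)$. □

### A.3 The same induction gives explicit error bounds

Theorem A.2 of Anonymous (2027) supplements the limit theorem with two numerical estimates. The next proposition recovers both, with $M$ replacing $M-k\ell_T+1$ in the denominator. Write $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Proposition A.2** (Finite-ensemble bounds)**.** *Put*

$$\ell_t=\prod_{s<t}(1+r_s),\qquad e_{t,k}=\frac1M\left[\binom{k\ell_t}2-\binom k2\right].$$

*For every $\mathbf b\in[M]^k$ and bounded Borel $f$,*

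$$d_{\rm TV}\big(\mathrm{Law}(Z_T^{\mathbf b}),\mu_T^{\otimes k}\big)\le\chi(\mathbf b)+e_{T,k},\qquad \mathbb E(\hat\mu_Mf-\mu_Tf)^2\le4\|f\|_\infty^2\big(M^{-1}+e_{T,2}\big).$$

*Proof.* We show by induction that $d_{\rm TV}(\mathrm{Law}(W_t^{\mathbf b}),\lambda_t^{\otimes k})\le\chi(\mathbf b)+e_{t,k}$, which is immediate at $t=0$. In Equation 6, $n^2$ can be replaced by $\binom n2-\binom k2$, because pairs of entries that both have $j=0$ need not be counted. Total variation is convex and does not increase under $H_\#$. The distance at time $t+1$ is thus at most

$$\mathbb E\chi(\mathbf B)+e_{t,n}\le\chi(\mathbf b)+\frac1M\left[\binom n2-\binom k2\right]+e_{t,n}=\chi(\mathbf b)+e_{t+1,k},$$

where the equality uses $n\ell_t=k\ell_{t+1}$.

For the second bound, $u=f-\mu_Tf$ takes values in some $[-\alpha,\beta]$ with $\alpha,\beta\ge0$ and $\alpha+\beta\le2\|f\|_\infty$. Hence $u(z)u(z')$ lies in $[-\alpha\beta,\max\{\alpha,\beta\}^2]$, an interval of length at most $4\|f\|_\infty^2$, and has mean zero under $\mu_T^{\otimes2}$. It follows that $\mathbb E[u(Z_T^{(a)})u(Z_T^{(b)})]$ is at most $4\|f\|_\infty^2e_{T,2}$ for $a\ne b$ and at most $4\|f\|_\infty^2$ for $a=b$. Average over $a$ and $b$. □

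**Remark A.3** (Other donor rules). Theorem 3.1 remains true when the permutations are replaced by random maps of $[M]$ into itself that satisfy two conditions. The maps at each update must be jointly independent of the initial pairs, noises, and earlier maps. There must also be a constant $\kappa$, not depending on $M$, with $\Pr(\sigma_{t,j}(a)=\sigma_{t,j'}(b))\le\kappa/M$ whenever $(j,a)\ne(j',b)$ and $0\le j,j'\le r_t$. The only change to the proof is to replace $n^2$ by $\kappa n^2$. This covers donors sampled uniformly with replacement and donors chosen by independent uniform cyclic shifts.
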